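\documentclass[authoryear,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\An}{\mathrm{An}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}
\begin{frontmatter}

\title{Label dependence is free under faithfulness:\\ minimax rates for multi-label learning from marginal Markov boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many examples are needed to predict a whole label vector when discrete features and labels are faithful to a Bayesian network. The learner is told only the Markov boundary of each single label among the features. For every family of such boundaries, the minimax regret under the subset $0/1$ loss is $\min\{1,\sqrt{W/n}\}$ up to absolute constants, where $W$ is the largest number of feature vectors that can each have a private value on some boundary. The number of labels and the arcs between them play no further role, and conditionally independent labels are already the hardest case. The rate is attained in polynomial time by a classifier chain, called NCC, in which each label is conditioned on the labels whose boundaries are nested in its own. We also find the rate of the minimal label powerset method, which can need exponentially more examples. Finally, we relax faithfulness. With hidden variables the regret is $O((W/n)^{1/4})$, and this is attained. Under the Composition and Intersection properties alone, no sample bound of the form $f(\varepsilon)W^{O(1)}$ holds.
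\end{abstract}

\end{frontmatter}

\section{Introduction}

A label powerset is a set of labels that is conditionally independent of the other labels given the features. Gasse et al.\ (2014) introduced this notion for multi-label classification (MLC) under the subset $0/1$ loss, which accepts a prediction only if every label is right. They showed how to read the minimal label powersets and their Markov boundaries off a Bayesian network (BN) to which the distribution is faithful. One multi-class classifier is then trained for each powerset, on its boundary.

In their experiments the decomposition typically consists of one large powerset and some singletons. On \emph{corel5k}, up to 263 of the 374 labels fall into one powerset. The boundary of such a powerset contains the relevant features of all its labels, so dependence between labels appears to undo the benefit of feature selection. We ask whether this cost is real. \emph{If each label, taken alone, depends on few features, can dependence between the labels make the most probable label vector harder to learn?}

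In this study we show that, under faithfulness, it cannot. Call the Markov boundary of one label among the features its \emph{marginal boundary}. Let $\A$ be the family of marginal boundaries, and $\M$ the family of boundaries of the minimal label powersets. To any family of feature sets we attach a combinatorial quantity, its irredundance number $W$. We always have $W(\A)\le W(\M)$. With $d$ binary features, the first can be at most $d+1$ while the second is $2^d$. The table gives the number of examples needed to come within a small $\varepsilon$ of the optimal accuracy.

\begin{center}
\begin{tabular}{llll}
\toprule
assumption & the learner is given & examples & \\
\midrule
faithfulness & $\A$ & $\Theta(W(\A)/\varepsilon^2)$ & Theorem \ref{th:main}\\
faithfulness & the powersets and $\M$ & $\Theta(W(\M)/\varepsilon^2)$ & Theorem \ref{th:lp}\\
faithfulness, hidden variables & $\A$ & $O(W(\A)/\varepsilon^4)$, attained & Theorem \ref{th:hidden}\\
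Composition and Intersection & $\A$ & no bound $f(\varepsilon)W(\A)^{O(1)}$ & Theorem \ref{th:comp}\\
\bottomrule
\end{tabular}
\end{center}

The first two lines hold for every family of boundaries, with absolute constants. The first is our main result. Its algorithm needs neither the graph nor the label powersets.

Section 2 fixes the setting and reviews earlier work. Section 3 describes the algorithm, and Section 4 gives its rate. Section 5 treats the label powerset method, and Section 6 the weaker assumptions. Sections 7 and 8 discuss limitations and open questions. The proofs of the theorems are collected in the Appendix.

\section{Preliminaries}

The features $\X=\{X_1,\dots,X_d\}$ each take finitely many values, at least two. The labels $\Y=\{Y_1,\dots,Y_L\}$ are binary. Their joint distribution is $p$. We write $x$ and $y$ for feature and label vectors, and $x_A$ and $y_P$ for their restrictions to subsets of the coordinates.

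\subsection{Bayesian networks}

A distribution is \emph{Markov} to a directed acyclic graph (DAG) $\G$ if it is a product of conditional distributions of the variables given their parents. It is \emph{faithful} to $\G$ if its conditional independencies are exactly the d-separations of $\G$. We write $\An(S)$ for the set $S$ together with its ancestors. The \emph{moral graph} of $\An(S)$ is obtained from the induced subgraph by joining any two parents of a common child and dropping all directions. We use two known results.

\begin{thm}[Lauritzen et al., 1990]\label{th:moral}
Disjoint sets $S$ and $T$ are d-separated by a third disjoint set $Z$ if and only if $Z$ separates them in the moral graph of $\An(S\cup T\cup Z)$.
\end{thm}

\begin{thm}[Meek, 1995]\label{th:meek}
For any DAG on discrete variables, almost every choice of conditional probability tables gives a faithful distribution. In particular, the faithful distributions are dense among the Markov ones.
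\end{thm}

\subsection{Conditional independence properties}

A set $M\subseteq\X$ is a \emph{Markov blanket in $\X$} of $B\subseteq\Y$ if $B\indep\X\setminus M\mid M$. A minimal blanket is a \emph{Markov boundary in $\X$}. It is unique when $p$ is faithful to a DAG or strictly positive. The \emph{marginal boundary} $A_j$ is the Markov boundary of $Y_j$ in $\X$, and $\A=(A_1,\dots,A_L)$.

A set $B\subseteq\Y$ is a \emph{label powerset} if $B\indep\Y\setminus B\mid\X$. The minimal nonempty label powersets $B_1,\dots,B_m$ partition $\Y$. If $\M=(M_1,\dots,M_m)$ are their boundaries in $\X$, then
\begin{equation}\label{eq:lp}
p(y\mid x)=\prod_{l=1}^m p(y_{B_l}\mid x_{M_l}).
\end{equation}
Under faithfulness, the $B_l$ are the components of the moral graph of $\G$ after deletion of $\X$, and $M_l$ is the set of neighbors of $B_l$ in that moral graph. This restates Theorems 6 and 7 of Gasse et al.\ (2014).

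The \emph{Composition} property says that $S\indep T\mid Z$ and $S\indep T'\mid Z$ imply $S\indep T\cup T'\mid Z$. The \emph{Intersection} property draws the same conclusion from $S\indep T\mid Z\cup T'$ and $S\indep T'\mid Z\cup T$. Faithful distributions and their margins satisfy both.

\subsection{Multi-label learning strategies}

A learner receives $n\ge1$ independent examples from $p$ and returns a possibly randomized classifier $\hat y$. Its \emph{regret} is
\[
\E\Big[\max_y p(y\mid\X)-p(\hat y(\X)\mid\X)\Big],
\]
where the expectation covers the training set, the randomization and a fresh feature vector. For a class $\mathcal P$ of distributions, $R_n(\mathcal P)$ is the infimum over learners of the supremum of the regret over $\mathcal P$. The regret of a fixed learner equals $\sum_x\max_y p(x,y)$ minus a polynomial in $p$. It is therefore continuous in $p$, and its supremum over a class equals its supremum over the closure.

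Binary relevance predicts each label separately, and need not converge to the best prediction for this loss (Dembczy\'nski et al., 2012a). The decomposition \eqref{eq:lp} repairs this. It was extended to the Composition property by Gasse et al.\ (2015), and to arbitrary distributions by Gasse and Aussem (2016). These results identify the factors from independence statements, and do not bound the regret. Probabilistic classifier chains (Dembczy\'nski et al., 2010) model $p(y\mid x)$ by the chain rule, and Zaragoza et al.\ (2011) choose the links of a chain from a BN on the labels.

Two kinds of finite-sample bounds apply to our problem. The first estimates the distribution and pays for its parameters, as in Dasgupta (1997) for BNs and Arnal et al.\ (2024) for models of the form \eqref{eq:lp}. Such bounds grow with the number of labels, and exponentially with the size of a factor. The second uses a combinatorial dimension of a class that contains the optimal classifier (Daniely et al., 2015; Brukhim et al., 2022). For the model \eqref{eq:lp}, it gives the right order for empirical risk minimization once the dimension has been computed. For dependent labels it can be exponentially too large, as we show in Section 4. To our knowledge, no regret bound for dependent labels in terms of the marginal boundaries alone was previously available.

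\section{The NCC algorithm}

\subsection{Nested factorization}

\begin{defn}\rm
A \emph{nested scheme} consists of sets $A_j\subseteq\X$ and $P_j\subseteq\{i<j: A_i\subseteq A_j\}$, for $j=1,\dots,L$. The $j$-th \emph{context} of $(x,y)$ is $c_j(x,y)=(j,x_{A_j},y_{P_j})$. A distribution \emph{follows} the scheme if there are probability distributions $\theta(\cdot\mid c)$, one for each context, such that
\begin{equation}\label{eq:nested}
p(y\mid x)=\prod_{j=1}^L\theta\big(y_j\mid c_j(x,y)\big)\qquad\text{whenever }p(x)>0 .
\end{equation}
\end{defn}

In an ordinary chain, conditioning on an earlier label can make new features relevant. The next theorem shows that faithfulness allows us to avoid this, and that the marginal boundaries tell us how.

\begin{thm}\label{th:factor}
Let $p$ be faithful to a DAG, and number the labels so that their marginal boundaries satisfy $|A_1|\le\dots\le|A_L|$. Then $p$ follows the nested scheme with $P_j=\{i<j:A_i\subseteq A_j\}$.
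\end{thm}

The factorization is indexed by inclusion of sets, as in the lattice conditional independence models of Andersson and Perlman (1993). Here it is a consequence of faithfulness, whatever the direction of the arcs between labels and features.

\subsection{Nested classifier chain (NCC)}

Given a nested scheme, let $\hat\theta(b\mid c)$ be the frequency of $Y_j=b$ among the training examples whose $j$-th context is $c$. If there is no such example, set $\hat\theta(b\mid c)=0$ for both values of $b$. Define
\[
\hat p(y\mid x)=\prod_{j=1}^L\hat\theta\big(y_j\mid c_j(x,y)\big).
\]
Algorithm \ref{alg} searches for the mode of $\hat p$ for the scheme of Theorem \ref{th:factor}. It prunes improbable prefixes, an idea due to Dembczy\'nski et al.\ (2012b).

\begin{algorithm}[h]
\caption{\emph{NCC}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x$: feature vector; $\mathcal D$: $n$ examples; $A_1,\dots,A_L$: marginal boundaries, by nondecreasing size
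\ENSURE a label vector $\hat y$
\STATE $\mathcal L\leftarrow\{(\text{empty prefix},1)\}$
\FOR{$j=1,\dots,L$}
\STATE $P_j\leftarrow\{i<j:A_i\subseteq A_j\}$
\STATE replace each $(v,s)\in\mathcal L$ by the two pairs $\big(vb,\ s\cdot\hat\theta(b\mid j,x_{A_j},v_{P_j})\big)$, $b\in\{0,1\}$
\STATE delete the pairs whose score is below $1/n$
\ENDFOR
\RETURN a vector of highest score in $\mathcal L$, or the zero vector if $\mathcal L$ is empty
\end{algorithmic}
\end{algorithm}

The scores at each level sum to at most one, so at most $n$ prefixes survive. A prediction thus takes $O(n^2L(d+L))$ operations once the $P_j$ are known. Scores do not increase along a branch, so the output satisfies
\begin{equation}\label{eq:approx}
\hat p(\hat y\mid x)\ge\max_y\hat p(y\mid x)-1/n .
\end{equation}

\section{Minimax analysis}

\subsection{The irredundance number}

\begin{defn}\rm
A set $S$ of feature vectors is \emph{irredundant} for $\A$ if every $x\in S$ has an index $j$ such that $x'_{A_j}\ne x_{A_j}$ for all $x'\in S\setminus\{x\}$. The \emph{irredundance number} $W(\A)$ is the largest size of such a set.
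\end{defn}

For binary features, these sets correspond to the irredundant families of subcubes studied by Meshulam (1992) and Ellis (2011). Repeating a boundary, or adding a subset of one, does not change $W$.

The number $W$ is easy to estimate. Give each feature a default value $0$, and call the features with nonzero values the support of $x$. Let $D$ count the vectors whose support lies in some $A_j$, and let $k=\max_j|A_j|$. Then
\begin{equation}\label{eq:D}
D/(k+1)\le W(\A)\le D .
\end{equation}
Indeed, among these $D$ vectors, those with a given support size form an irredundant set. Conversely, the indicators of the private values $x_{A_j}$ of an irredundant set are linearly independent. They lie in the span of the $D$ functions that test agreement with one of the $D$ vectors on its support.

\subsection{Results}

\begin{thm}\label{th:upper}
Let $p$ follow a nested scheme with feature sets $\A$. Every learner that satisfies \eqref{eq:approx} for this scheme has regret at most $93\sqrt{W(\A)/n}$.
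\end{thm}

Let $\mathcal F(\A)$ be the class of distributions that are faithful to some DAG on $\X\cup\Y$ and have marginal boundaries $\A$.

\begin{thm}\label{th:main}
For every family $\A$ and every $n\ge1$,
\[
\frac1{23}\min\Big\{1,\sqrt{W(\A)/n}\Big\}\ \le\ R_n(\mathcal F(\A))\ \le\ \min\Big\{1,\ 93\sqrt{W(\A)/n}\Big\}.
\]
NCC attains the upper bound. The lower bound already holds for the members of $\mathcal F(\A)$ whose labels are mutually independent given $\X$.
\end{thm}

The scheme can have exponentially many contexts, most of them never observed. Two facts make this harmless. First, if each of several examples $(x^t,y^t)$ has a context of its own, then $\sum_t p(y^t\mid x^t)\le W$. Hence a probable label vector rarely meets an unseen context. Second, the estimation variances along a branch telescope, so the errors do not accumulate with $L$.

Theorem \ref{th:main} does not follow from the dimension of the class of optimal classifiers. Take $d$ binary features and any Boolean function $f$. Let the labels be independent fair bits $S_1,\dots,S_d$, the bit $T=f(S)$, and bits $Y_1,\dots,Y_d$, where $Y_i=0$ if $S_i=X_i$ and $Y_i$ is a fresh fair bit otherwise. The unique mode at $x$ has $S=x$, $T=f(x)$ and all $Y_i=0$. It stays the mode after a small perturbation of the tables that makes the distribution faithful. The optimal classifiers therefore shatter all $2^d$ feature vectors. Yet every marginal boundary is empty or a singleton, so $W\le d+1$ by \eqref{eq:D}.

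\section{Application to the label powerset decomposition}

Let $\mathcal F(\mathcal B,\M)$ be the class of faithful distributions with minimal label powersets $\mathcal B=(B_1,\dots,B_m)$ and boundaries $\M$. The \emph{plurality rule} predicts, for each $l$, the most frequent value of $B_l$ among the examples that agree with $x$ on $M_l$. Ties are broken uniformly at random. This is the method MLP+MB of Gasse et al.\ (2014), with a frequency table as the base classifier.

\begin{thm}\label{th:lp}
For all $\mathcal B$, $\M$ and $n$, the plurality rule is exactly minimax on $\mathcal F(\mathcal B,\M)$, and
\[
\frac1{23}\min\Big\{1,\sqrt{W(\M)/n}\Big\}\le R_n(\mathcal F(\mathcal B,\M))\le93\sqrt{W(\M)/n}.
\]
Every faithful distribution has $W(\A)\le W(\M)$, with equality if each label is an ancestor of a feature.
\end{thm}

The label powerset method thus makes the best worst-case use of the information it keeps. The sizes of the powersets do not affect its rate. What it loses is the knowledge of which features matter to which label, and this loss can be exponential.

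To see this, take the DAG $Y_0\to Y_i\leftarrow X_i$, $i=1,\dots,d$. Let $Y_0$ and the $X_i$ be fair bits. Set $Y_i=X_i\oplus Y_0$, and then reset each $Y_i$, $i\ge1$, to $0$ with a small probability. Finally, perturb the tables by a much smaller amount to obtain faithfulness. There is a single minimal label powerset, so $W(\M)=2^d$, whereas $W(\A)\le d+1$. The optimal accuracy is close to $1/2$, and every label vector has marginal probability at most $2^{-d}$. The three strategies compare as follows.
\begin{itemize}
\item Binary relevance converges to a constant prediction, whose accuracy is at most $2^{-d}$.
\item A classifier that only outputs label vectors seen in training, such as a random forest on the powerset, has accuracy at most $n2^{-d}$.
\item NCC has regret at most $93\sqrt{(d+1)/n}$.
\end{itemize}

\section{Relaxing the faithfulness assumption}

\subsection{Hidden variables}

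Let $\mathcal F^{\rm hid}(\A)$ be the class of distributions with marginal boundaries $\A$ that are margins of a faithful distribution on $\X\cup\Y\cup\mathbf H$. Here $\mathbf H$ is any finite set of unobserved variables with finitely many values.

\begin{thm}\label{th:hidden}
There is an absolute constant $C$ such that $R_n(\mathcal F^{\rm hid}(\A))\le C\,(W(\A)/n)^{1/4}$ for all $\A$ and $n$. For two labels, two features with $K$ values each, and $A_j=\{X_j\}$, we have $K\le W(\A)\le2K$, and $R_n(\mathcal F^{\rm hid}(\A))$ is within absolute constant factors of
\[
\min\big\{1,\ (K/n)^{1/4},\ K/\sqrt n\big\}.
\]
\end{thm}

The general bound is thus attained for $K\le n\le K^3$. The number of examples stays linear in $W$, however many hidden variables there are, but the exponent of $\varepsilon$ doubles. The two-label case is close to binary matrix completion under a max-norm constraint, where the same exponent occurs (Cai and Zhou, 2013).

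\subsection{Composition and Intersection}

Gasse et al.\ (2014) suggest these two properties as substitutes for faithfulness. They suffice to identify the label powersets (Gasse et al., 2015). They do not suffice for our rates.

\begin{thm}\label{th:comp}
Take $r\ge2$ labels, $r$ features with $K$ values each, and $A_j=\{X_j\}$, so that $W(\A)\le rK$. Let $\mathcal C$ be the class of strictly positive distributions with these marginal boundaries that satisfy Composition and Intersection. Then $R_n(\mathcal C)\ge2^{-r-1}$ for all $n\le K^r/2$.
\end{thm}

Fixing $r>c$ and letting $K$ grow excludes every sample bound of the form $f(\varepsilon)W^c$. The hard distributions are multi-party versions of the no-signalling boxes of Popescu and Rohrlich (1994).

\section{Discussion \& practical implications}

The results suggest performing feature selection one label at a time, even when the labels must be predicted jointly. With reliable independence tests, each $A_j$ can be found by running IAMB on $\X\cup\{Y_j\}$, because that algorithm is correct under Composition (Pe\~na et al., 2007). No test involves two labels. If a DAG has already been learned, the proof of Theorem \ref{th:factor} shows how to read the $A_j$ from it.

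Our bounds take the boundaries as given, for both methods. If the marginal boundaries are only known to have size at most $k$, one can run NCC for each of the at most $(d+1)^{kL}$ candidate families on half of the data, and select a classifier on the other half. By Hoeffding's inequality and a union bound, the regret is then $O(\sqrt{(W(\A)+kL\log(d+1))/n})$. We claim no computational efficiency for this procedure, or for the learner of Theorem \ref{th:hidden}. All our rates concern the worst case over discrete tables. The constants have not been optimized, and we report no experiments.

\section{Conclusion \& avenues for future research}

Under faithfulness, the sample complexity of the subset $0/1$ loss is determined by the irredundance number of the marginal boundaries, and a nested classifier chain attains it. Three questions remain open. The first is the rate with hidden variables for an arbitrary family $\A$. The second is whether, under Composition and Intersection, a single fixed $\varepsilon$ can already require a number of examples superpolynomial in $W$. The third is the extension to continuous features.

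\section*{Appendix}

We write $W=W(\A)$. In Lemmas \ref{lem:mix}, \ref{lem:unseen} and \ref{lem:dev}, $p$ follows a nested scheme. The training examples are $(\X^t,\Y^t)$, $1\le t\le n$, and $(\X^0,\Y^0)$ is a fresh example. Put
\[
N_j(x)=|\{1\le t\le n:\X^t_{A_j}=x_{A_j}\}|,\qquad N(x)=1+\min_jN_j(x).
\]
Let $\mathcal H$ be the set of maps $h$ from feature vectors to label vectors such that each coordinate $h_j(x)$ depends only on $x_{A_j}$. The first lemma uses the response functions of Balke and Pearl (1994).

\begin{lem}\label{lem:mix}
There is a random $h\in\mathcal H$ such that $\Pr(h(x)=y)=p(y\mid x)$ for all $y$ and all $x$ with $p(x)>0$.
\end{lem}

\begin{proof}
For every context $c$, draw independently a value $\omega_c$ from $\theta(\cdot\mid c)$. Define recursively $h_j(x)=\omega_{(j,x_{A_j},h_{P_j}(x))}$. Since $A_i\subseteq A_j$ for $i\in P_j$, induction shows that $h\in\mathcal H$. The event $h(x)=y$ says that $\omega_{c_j(x,y)}=y_j$ for every $j$. These $L$ contexts are distinct, so its probability is the product \eqref{eq:nested}.
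\end{proof}

\begin{lem}\label{lem:count}
$\E\,N(\X^0)^{-1/2}\le2\sqrt{2W/(n+1)}$.
\end{lem}

\begin{proof}
Fix an integer $s\ge1$. Call an index $t\in\{0,\dots,n\}$ \emph{rare} if, for some $j$, at most $s-1$ other indices share its value on $A_j$. For each rare $t$, choose one such $j$ and join $t$ to the rare indices that share this value. Every induced subgraph of the resulting graph has average degree at most $2(s-1)$, so the graph can be properly colored with $2s-1$ colors. The feature vectors in a color class are distinct and form an irredundant set. Hence at most $(2s-1)W$ indices are rare.

By exchangeability, $\Pr(N(\X^0)\le s)\le2sW/(n+1)$. This extends to all real $s>0$, because $N$ is a positive integer. It follows that
\[
\E\,N(\X^0)^{-1/2}\le\int_0^\infty\min\Big\{1,\frac{2W}{(n+1)z^2}\Big\}\,dz=2\sqrt{\frac{2W}{n+1}}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:unseen}
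Let $U(x,y)$ be $1$ if some context of $(x,y)$ is absent from the training set, and $0$ otherwise. Then
\[
\E\sum_y p(y\mid\X^0)^2\,U(\X^0,y)\le\frac W{n+1}.
\]
\end{lem}

\begin{proof}
Let $T$ be the set of $t\in\{0,\dots,n\}$ such that example $t$ has a context shared by none of the other $n$ examples. The left-hand side equals $\E[p(\Y^0\mid\X^0)\,U(\X^0,\Y^0)]$. By exchangeability, this is
\[
\frac1{n+1}\,\E\sum_{t\in T}p(\Y^t\mid\X^t).
\]
Fix the examples $(x^t,y^t)$, and draw $h$ independently as in Lemma \ref{lem:mix}. The sum over $T$ is the expected size of $T_h=\{t\in T:h(x^t)=y^t\}$. It suffices to show that $|T_h|\le W$ for every $h\in\mathcal H$.

Let $t\in T_h$, and suppose that its $j$-th context is not shared. If another $s\in T_h$ had $x^s_{A_j}=x^t_{A_j}$, then for every $i\in P_j$ the inclusion $A_i\subseteq A_j$ would give $y^s_i=h_i(x^s)=h_i(x^t)=y^t_i$. The two examples would then have the same $j$-th context, a contradiction. So the vectors $x^t$, $t\in T_h$, are distinct and form an irredundant set.
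\end{proof}

For the analysis only, let $\tilde\theta(\cdot\mid c)$ equal $\hat\theta(\cdot\mid c)$ if $c$ occurs in the training set, and $\theta(\cdot\mid c)$ otherwise. Let $\tilde p$ be the corresponding product, so that
\[
\hat p(y\mid x)=\tilde p(y\mid x)\,(1-U(x,y)).
\]
Put $\Delta(x)=\max_y|\tilde p(y\mid x)-p(y\mid x)|$.

\begin{lem}\label{lem:dev}
If $p(x)>0$, then $\E[\Delta(x)\mid\X^1,\dots,\X^n]\le16/\sqrt{N(x)}$.
\end{lem}

\begin{proof}
We condition on the training features throughout and write $N=N(x)$. For a prefix $v=(y_1,\dots,y_j)$, let $Q(v)$ and $\tilde Q(v)$ be the products of the first $j$ factors of $p(\cdot\mid x)$ and $\tilde p(\cdot\mid x)$. If $Q(v)=0$, then $\tilde Q(v)=0$ almost surely, so we ignore such prefixes.

\emph{One branch.} Fix $v$, with initial segments $v_0,\dots,v_j=v$. Let $\theta_i$ and $\tilde\theta_i$ be its $i$-th true and estimated factors. Let $C_i$ be the number of training examples that have its $i$-th context. Let $\Sigma_i$ be the $\sigma$-field generated by the first $i$ labels of all training examples. Then $C_i$ is $\Sigma_{i-1}$-measurable. Given $\Sigma_{i-1}$, the $i$-th labels of these $C_i$ examples are independent, and each equals $y_i$ with probability $\theta_i$. Therefore, also when $C_i=0$,
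\[
\E[\tilde\theta_i\mid\Sigma_{i-1}]=\theta_i,\qquad
\mathrm{Var}(\tilde\theta_i\mid\Sigma_{i-1})\le\frac{2\theta_i(1-\theta_i)}{C_i+1}.
\]
By Lemma \ref{lem:mix} and nestedness, in an example that agrees with $x$ on $A_i$, the labels indexed by $P_i$ have the law of $h_{P_i}(x)$. Hence $C_i$ is binomial with parameters $N_i(x)$ and $\pi_i=\Pr(h_{P_i}(x)=y_{P_i})$. Since $P_i\subseteq\{1,\dots,i-1\}$, we have $\pi_i\ge Q(v_{i-1})$. Thus
\[
\E\frac1{C_i+1}\le\frac1{(N_i(x)+1)\pi_i}\le\frac1{N\,Q(v_{i-1})}.
\]
The ratios $\tilde Q(v_i)/Q(v_i)$ form a martingale that starts at $1$. Stop it when it first exceeds $2$, and let $Z(v)$ be its final value. Before stopping, its square is at most $4$. Summing the variances of the increments gives
\begin{equation}\label{eq:tel}
\E(Z(v)-1)^2\le\sum_{i=1}^j\frac{8(1-\theta_i)}{\theta_i\,N\,Q(v_{i-1})}
=\frac8N\sum_{i=1}^j\Big(\frac1{Q(v_i)}-\frac1{Q(v_{i-1})}\Big)\le\frac8{N\,Q(v)} .
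\end{equation}

\emph{All branches.} Fix $g\in(0,1]$, and call a prefix $v$ \emph{heavy} if $Q(v)\ge g$. The maximal heavy prefixes describe disjoint events, so there are at most $1/g$ of them. If some heavy prefix $u$ has $\tilde Q(u)>2Q(u)$, then $Z(v)>2$ for a maximal heavy prefix $v$ extending $u$. By \eqref{eq:tel} and Chebyshev's inequality, this has probability at most $8/(Ng^2)$.

Let $F$ consist of the heavy complete vectors and of the non-heavy prefixes whose proper prefixes are all heavy. These also describe disjoint events, so $\sum_{v\in F}Q(v)\le1$. By \eqref{eq:tel},
\[
\Pr\big(\exists v\in F:\ Q(v)\,|Z(v)-1|>g\big)\le\sum_{v\in F}\frac{8Q(v)}{Ng^2}\le\frac8{Ng^2}.
\]
Suppose that neither of these two events occurs. Then no martingale along a member of $F$ stops before its last step, so $|\tilde Q(v)-Q(v)|\le g$ for all $v\in F$. A heavy complete vector belongs to $F$. Any other complete vector $y$ extends a non-heavy $v\in F$, and then $Q(y)<g$ and $\tilde Q(y)\le\tilde Q(v)\le2g$. In all cases $|\tilde Q(y)-Q(y)|\le2g$.

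We have shown that $\Pr(\Delta(x)>z)\le\min\{1,64/(Nz^2)\}$. Integrating over $z>0$ gives the claim.
\end{proof}

The last lemma is a form of Assouad's method (see Tsybakov, 2009).

\begin{lem}\label{lem:test}
For $\sigma\in\{\pm1\}^m$, let $p_\sigma$ make $\X$ uniform on $m$ fixed points $x^1,\dots,x^m$, with $p_\sigma(\cdot\mid x^t)=q_{t,\sigma_t}$. Suppose that, for each $t$,
\begin{enumerate}
\item[(i)] $\sum_y\sqrt{q_{t,+}(y)\,q_{t,-}(y)}\ge1-\gamma^2$;
\item[(ii)] the probability of each $y$ is at least $\delta$ below the maximum under one of $q_{t,+}$ and $q_{t,-}$.
\end{enumerate}
If $2n\gamma^2\le m$, then every learner has regret at least $\delta/16$ for some $p_\sigma$.
\end{lem}

\begin{proof}
Let $\Lambda$ and $\Lambda'$ be the laws of the training set for two sign vectors that differ only at $t$. By (i), $\sum\sqrt{\Lambda\Lambda'}\ge(1-\gamma^2/m)^n\ge1/2$. By the Cauchy--Schwarz inequality, $\sum\min(\Lambda,\Lambda')\ge\frac12(\sum\sqrt{\Lambda\Lambda'})^2\ge1/8$. By (ii), the two regrets at $x^t$ sum to at least $\delta/8$. Now average over $\sigma$ and $t$.
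\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:factor}]
Let $p$ be faithful to $\G$. Let $\G_j$ be the moral graph of $\An(\X\cup\{Y_j\})$, and let $K_j$ be the component of $Y_j$ in $\G_j$ after deletion of $\X$. By Theorem \ref{th:moral} and faithfulness, $M\subseteq\X$ is a blanket of $Y_j$ in $\X$ exactly when it separates $Y_j$ from $\X\setminus M$ in $\G_j$. This holds exactly when $M$ contains all neighbors of $K_j$. So $A_j$ is the set of neighbors of $K_j$ in $\G_j$.

In particular, the feature parents of $Y_j$ belong to $A_j$. If $Y_i\to Y_j$, then $\G_i$ is a subgraph of $\G_j$ and $K_i\subseteq K_j$, whence $A_i\subseteq A_j$.

Let $\Y_0=\Y\cap\An(\X)$. For every label in $\Y_0$, the graph $\G_j$ is the moral graph $\G_0$ of $\An(\X)$. Deleting $\X$ from $\G_0$ splits $\Y_0$ into components $K$, and all labels in $K$ have the same boundary $A_K$. The margin of $p$ on $\An(\X)$ is the product of the tables of its variables. A variable and its parents form a clique of $\G_0$. Such a clique meets at most one component $K$, and then lies in $K\cup A_K$. Collecting and normalizing the factors of each component, we obtain conditional distributions $q_K$ such that
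\[
p(y\mid x)=\prod_Kq_K(y_K\mid x_{A_K})\prod_{Y_j\notin\Y_0}p(y_j\mid\mathrm{pa}_j),
\]
where $\mathrm{pa}_j$ denotes the values of the parents of $Y_j$.

For each set $A$ occurring in $\A$, multiply the factors that belong to labels with boundary $A$. The product involves only $x_A$ and labels whose boundaries are contained in $A$. Its sum over the labels with boundary $A$ equals one: first sum out those outside $\Y_0$ in reverse topological order, and then the components. It is therefore a conditional distribution of these labels, given $x_A$ and the labels whose boundaries are proper subsets of $A$. All of the latter come earlier in the numbering. Applying the chain rule to each of these conditional distributions, in the order of the numbering, gives \eqref{eq:nested}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:upper}]
Fix a mode $y^*=y^*(x)$ of $p(\cdot\mid x)$ for each $x$. If $U(x,y^*)=0$, then \eqref{eq:approx} and $\hat p\le\tilde p$ give
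\[
p(y^*\mid x)\le\hat p(y^*\mid x)+\Delta(x)\le\tilde p(\hat y\mid x)+\tfrac1n+\Delta(x)\le p(\hat y\mid x)+\tfrac1n+2\Delta(x).
\]
In all cases, the regret at $x$ is at most
\[
p(y^*\mid x)\,U(x,y^*)+2\Delta(x)+1/n .
\]
Take $x=\X^0$. By Lemma \ref{lem:unseen} and Jensen's inequality, the first term has expectation at most $\sqrt{W/n}$. By Lemmas \ref{lem:dev} and \ref{lem:count}, the second has expectation at most $64\sqrt2\sqrt{W/n}$. The third is at most $\sqrt{W/n}$, and $2+64\sqrt2<93$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
The upper bound follows from Theorems \ref{th:factor} and \ref{th:upper}.

For the lower bound, let $\X$ be uniform on an irredundant set $\{x^1,\dots,x^W\}$, where $x^t$ has a private value on $A_{j(t)}$. Put $\gamma=\min\{1,\sqrt{W/(2n)}\}$ and take $\sigma\in\{\pm1\}^W$. Let the labels be independent given $\X$. If $x_{A_j}=x^t_{A_j}$ for some $t$ with $j(t)=j$, let $Y_j=1$ with probability $(1+\gamma\sigma_t)/2$. There is at most one such $t$. Otherwise let $Y_j=0$.

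At $x^t$, irredundance forces every label other than $Y_{j(t)}$ to be zero. The sum in Lemma \ref{lem:test}(i) is $\sqrt{1-\gamma^2}$, and (ii) holds with $\delta=\gamma$. So every learner has regret at least $\gamma/16\ge\frac1{23}\min\{1,\sqrt{W/n}\}$ for some $\sigma$.

These distributions are Markov to the DAG formed by a complete DAG on $\X$ and the arcs from $A_j$ to $Y_j$ for all $j$. The distributions faithful to it have marginal boundaries $\A$ and conditionally independent labels. Theorem \ref{th:meek} and continuity of the regret complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:lp}]
Consider the DAG that is complete on $\X$ and on each $B_l$, with all arcs from $M_l$ to $B_l$. Its Markov distributions are exactly those of the form \eqref{eq:lp}, and its faithful distributions belong to $\mathcal F(\mathcal B,\M)$. By Theorem \ref{th:meek}, we may therefore replace $\mathcal F(\mathcal B,\M)$ by the whole model \eqref{eq:lp}.

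Give each label of $B_l$ the feature set $M_l$. The model contains the hard distributions of the previous proof for these sets, which gives the lower bound. It also follows the nested scheme in which $P_j$ indexes the earlier labels of the same powerset. For this scheme, $\hat p$ is the product of the empirical frequencies of the $y_{B_l}$ given $x_{M_l}$, an unseen $x_{M_l}$ contributing zero. The plurality rule maximizes it, so Theorem \ref{th:upper} gives the upper bound.

For exact minimaxity we use the classical symmetry argument for selection rules (Bahadur and Goodman, 1952). Fix $p$. For every $l$ and every value of $M_l$, permute the entries of the table $p(\cdot\mid x_{M_l})$, uniformly and independently. This changes neither the optimal accuracy nor the regret of the plurality rule. Under this prior the likelihood factorizes over the tables, so they remain independent given the data. The posterior accuracy of a prediction $y$ at $x$ is thus the product over $l$ of the posterior means of the entries indexed by $y_{B_l}$.

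Suppose that two classes $a$ and $b$ of one table have counts $n_a\ge n_b$. Pair each permutation with the one that exchanges the entries $s$ and $t$ assigned to $a$ and $b$. The difference between the two posterior means becomes a nonnegative combination of terms
\[
(s-t)\,(s^{n_a}t^{n_b}-s^{n_b}t^{n_a})\ge0 .
\]
So the plurality rule is a Bayes rule for this prior. Every learner therefore has, on some permuted version of $p$, at least the regret of the plurality rule on $p$. This proves minimaxity.

Finally, $M_l$ is a blanket of each $Y_j\in B_l$, so it contains $A_j$ by the proof of Theorem \ref{th:factor}. A set that is irredundant for $\A$ is then irredundant for $\M$. If every label is an ancestor of a feature, then $\G_0$ is the whole moral graph. Its label components are the $B_l$, and $A_j=M_l$ for $Y_j\in B_l$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:hidden}]
\emph{Upper bound.} The proofs of Theorem \ref{th:factor} and Lemma \ref{lem:mix} do not use that the labels are binary. Apply them with the hidden variables counted as labels, and then discard the hidden coordinates. This shows that $p(y\mid x)$ belongs to the set $\mathcal Q$ of conditional distributions of the form $q(y\mid x)=\Pr(h(x)=y)$, with $h$ random in $\mathcal H$.

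Consider the two families of sets
\[
\{x:h(x)=h'(x)\}\qquad\text{and}\qquad\{(x,y):h(x)=y\},\qquad h,h'\in\mathcal H .
\]
Both have VC dimension at most $W$. Indeed, for each point of a shattered set there are two maps in $\mathcal H$ that differ at its feature vector and agree at all the others. If they differ in coordinate $j$, that point has a private value on $A_j$. For a family of VC dimension at most $W$, the expected largest difference between empirical and true probabilities is at most $\kappa\sqrt{W/n}$, with $\kappa$ an absolute constant (Vershynin, 2018, Theorem 8.3.23).

Let $\hat q\in\mathcal Q$ minimize the empirical mean of the quadratic loss
\[
\ell_q(x,y)=\sum_{y'}q(y'\mid x)^2-2q(y\mid x)=\Pr(h(x)=h'(x))-2\Pr(h(x)=y),
\]
where $h$ and $h'$ are independent maps representing $q$. By the second expression, the expected largest deviation over $\mathcal Q$ between empirical and true mean loss is at most $3\kappa\sqrt{W/n}$. The mean of $\ell_q-\ell_p$ is $\E\|q(\cdot\mid\X)-p(\cdot\mid\X)\|_2^2$. Hence
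\[
\E\|\hat q(\cdot\mid\X^0)-p(\cdot\mid\X^0)\|_2^2\le6\kappa\sqrt{W/n}.
\]
A mode of $\hat q(\cdot\mid x)$ has regret at most $2\|\hat q(\cdot\mid x)-p(\cdot\mid x)\|_2$ at $x$. Jensen's inequality gives the general bound.

In the two-label case, $K\le W\le2K$ follows from the definition. The additional bound $93K/\sqrt n$ follows from Theorem \ref{th:upper} for the scheme with both feature sets equal to $\X$ and $P_2=\{1\}$, which every distribution follows.

\emph{Lower bound.} Code the labels by $\pm1$. Let $r\le K$ be odd and $\sigma\in\{\pm1\}^{K\times r}$. Let $X_1$, $X_2$ and a hidden variable $\xi$ be independent and uniform on $\{1,\dots,K\}$, $\{1,\dots,r\}$ and $\{\pm1\}^r$. When $(X_1,X_2)=(a,b)$, set
\[
Y_1=\mathrm{sign}(S_a),\qquad Y_2=\xi_b,\qquad\text{where }S_a=\sum_{e=1}^r\sigma_{ae}\xi_e .
\]
Both labels have mean zero, and by symmetry $\E[Y_1Y_2\mid a,b]=\sigma_{ab}\,\E|S_a|/r$. H\"older's inequality gives $\E|S_a|\ge(\E S_a^2)^{3/2}/(\E S_a^4)^{1/2}\ge\sqrt{r/3}$. After flipping $Y_1$ independently with a suitable probability, we obtain
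\[
p_\sigma(y\mid a,b)=\tfrac14(1+\gamma\,\sigma_{ab}\,y_1y_2),\qquad\gamma^2=\tfrac13\min\{1/r,\ Kr/n\}.
\]
Lemma \ref{lem:test} applies with $m=Kr$ and $\delta=\gamma/2$, and gives regret at least $\gamma/32$. Choose $r$ as the largest odd integer not exceeding $\rho=\max\{1,\min\{K,\sqrt{n/K}\}\}$. Then $\rho/3\le r\le\rho$, and
\[
\gamma^2\ge\tfrac19\min\{1/\rho,\ K\rho/n\}=\tfrac19\min\{1,\ \sqrt{K/n},\ K^2/n\}.
\]
These distributions are Markov to $X_1\to Y_1\leftarrow\xi\to Y_2\leftarrow X_2$. The distributions faithful to this DAG have $A_j=\{X_j\}$. We conclude by Theorem \ref{th:meek} and continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:comp}]
Let $\mathcal N$ be the family of distributions $\prod_i\mu_i(x_i)\,q(y\mid x)$ such that, for each $i$, the sum $\sum_{y_i}q(y\mid x)$ does not depend on $x_i$. The parameters $(\mu,q)$ range over a convex polytope. In every member of $\mathcal N$, the variable $X_i$ is independent of the set of all variables other than $X_i$ and $Y_i$.

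We first show that $\mathcal C\cap\mathcal N$ is dense in $\mathcal N$. Take a distribution faithful to the DAG with arcs $X_i\to Y_i\leftarrow H$, $i=1,\dots,r$. Its margin $p^*$ on $\X\cup\Y$ belongs to $\mathcal N$, satisfies Composition and Intersection, and has $A_j=\{X_j\}$. Up to symmetry, its independencies between two single variables are
\[
X_i\indep V\mid Z,\qquad V\notin\{X_i,Y_i\},\quad Y_i\notin Z .
\]
These hold throughout $\mathcal N$, by decomposition and weak union. Any other independence between two single variables is a system of polynomial equations in $(\mu,q)$ that fails at $p^*$. It therefore fails on a dense relatively open subset of the polytope. Strict positivity also holds on such a subset.

The conditional independencies of a distribution are determined by those between two single variables (Studen\'y, 2005, Lemma 2.2). So a dense subset of $\mathcal N$ consists of strictly positive distributions with exactly the independencies of $p^*$, and these belong to $\mathcal C$. By continuity, $R_n(\mathcal C)\ge R_n(\mathcal N)$.

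Now let $\X$ be uniform, code the labels by $\pm1$, and put
\[
p_\sigma(y\mid x)=2^{-r}\big(1+\sigma(x)\,y_1\cdots y_r\big),
\]
where the $\sigma(x)$ are independent fair signs. Each $p_\sigma$ belongs to $\mathcal N$ and has optimal accuracy $2^{1-r}$ at every $x$. If $n\le K^r/2$, the test vector is absent from the training set with probability at least $1/2$. Its sign is then independent of the data, so any prediction has expected accuracy $2^{-r}$. The regret, averaged over $\sigma$, is at least $2^{-r-1}$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andersson, S.~A., \& Perlman, M.~D. (1993). Lattice models for conditional independence in a multivariate normal distribution. \emph{Annals of Statistics}, 21.

Arnal, C., Berenfeld, C., Rosenberg, S., \& Cabannes, V. (2024). Learning with hidden factorial structure. arXiv:2411.01375.

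Bahadur, R.~R., \& Goodman, L.~A. (1952). Impartial decision rules and sufficient statistics. \emph{Annals of Mathematical Statistics}, 23.

Balke, A., \& Pearl, J. (1994). Counterfactual probabilities: computational methods, bounds and applications. In \emph{UAI}.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., \& Yehudayoff, A. (2022). A characterization of multiclass learnability. In \emph{FOCS}.

Cai, T., \& Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. \emph{Journal of Machine Learning Research}, 14.

Daniely, A., Sabato, S., Ben-David, S., \& Shalev-Shwartz, S. (2015). Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16.

Dasgupta, S. (1997). The sample complexity of learning fixed-structure Bayesian networks. \emph{Machine Learning}, 29.

Dembczy\'nski, K., Cheng, W., \& H\"ullermeier, E. (2010). Bayes optimal multilabel classification via probabilistic classifier chains. In \emph{ICML}.

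Dembczy\'nski, K., Waegeman, W., Cheng, W., \& H\"ullermeier, E. (2012a). On label dependence and loss minimization in multi-label classification. \emph{Machine Learning}, 88.

Dembczy\'nski, K., Waegeman, W., \& H\"ullermeier, E. (2012b). An analysis of chaining in multi-label classification. In \emph{ECAI}.

Ellis, D. (2011). Irredundant families of subcubes. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 150.

Gasse, M., \& Aussem, A. (2016). Identifying the irreducible disjoint factors of a multivariate probability distribution. In \emph{Probabilistic Graphical Models}.

Gasse, M., Aussem, A., \& Elghazel, H. (2014). A hybrid algorithm for Bayesian network structure learning with application to multi-label learning. \emph{Expert Systems with Applications}, 41. arXiv:1506.05692.

Gasse, M., Aussem, A., \& Elghazel, H. (2015). On the optimality of multi-label classification under subset zero-one loss for distributions satisfying the composition property. In \emph{ICML}.

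Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N., \& Leimer, H.-G. (1990). Independence properties of directed Markov fields. \emph{Networks}, 20.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In \emph{UAI}.

Meshulam, R. (1992). On families of faces in discrete cubes. \emph{Graphs and Combinatorics}, 8.

Pe\~na, J.~M., Nilsson, R., Bj\"orkegren, J., \& Tegn\'er, J. (2007). Towards scalable and data efficient learning of Markov boundaries. \emph{International Journal of Approximate Reasoning}, 45.

Popescu, S., \& Rohrlich, D. (1994). Quantum nonlocality as an axiom. \emph{Foundations of Physics}, 24.

Studen\'y, M. (2005). \emph{Probabilistic Conditional Independence Structures}. Springer.

Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

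Zaragoza, J.~H., Sucar, L.~E., Morales, E.~F., Bielza, C., \& Larra\~naga, P. (2011). Bayesian chain classifiers for multidimensional classification. In \emph{IJCAI}.

\endgroup
\end{document}
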